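# The Complexity of Minimax Regret for Discrete Chebyshev Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When only low order marginals of the data are available, a classifier can be chosen to minimize its worst case loss over all distributions with those marginals. Eban, Mezuman and Globerson (2014) showed that this is tractable for the hinge loss when the marginals form a tree. They asked whether worst case *regret* is tractable too. We prove, with no complexity assumption, that it is not. For binary labels and tree marginals, minimax regret over deterministic classifiers is NEXP-complete even to approximate within an additive constant. Over stochastic classifiers, or equivalently under the hinge loss, it is EXP-complete to compute and PSPACE-complete to approximate. Unless the polynomial hierarchy collapses, nearly optimal classifiers cannot always be represented by polynomial size circuits. The proofs rest on an exact simulation of exponentially large games by tree marginals. We also show that, with many features and marginals bounded away from zero, the ordinary minimax classifier is already nearly regret optimal.

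## 1. Introduction

Data often reach a learner only as tables of counts. A health registry, for instance, may publish how often pairs of symptoms occur with a diagnosis while keeping its records private. Many joint distributions fit such tables, and the learner must predict without knowing which one is true.

The Discrete Chebyshev Classifier (DCC) of Eban et al. (2014) minimizes the worst case hinge loss over all of these distributions. Both the classifier and the distribution range over spaces of exponential dimension. Nevertheless, when the observed pairs form a tree, the optimal classifier is a sum of pairwise terms and can be found in polynomial time.

Worst case loss can be driven by distributions on which no classifier does well. The classical remedy is to minimize regret, the loss in excess of what could be achieved if the distribution were known. Eban et al. end their paper by asking whether this can also be done efficiently.

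Here we determine the complexity of the regret problem. Under the hinge loss, passing from loss to regret turns a polynomial time problem into an EXP-complete one. For deterministic classifiers under the zero-one loss, even a constant additive approximation is NEXP-complete. These classes provably differ from P, so the negative answer is unconditional. The compact form of the classifier is lost as well: under a standard assumption, no polynomial size model can always come within a constant of the optimal regret.

The reason is that regret is convex in the distribution, whereas loss is linear. The adversary is therefore rewarded for making discrete choices. We use these choices as the bits of a proof, and use the tree marginals to check that proof. The proof then dictates which of exponentially many points the classifier is tested on.

## 2. The Regret Optimization Problem

Consider discrete features $X_1,\dots,X_n$ with joint domain $\mathcal X$, and a label $y\in\{0,1\}$. The input is a tree $E$ on the features and rational tables
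$$\mu=\{\mu_{ij}(x_i,x_j,y):ij\in E\},$$
with $m$ entries in total. Let $\mathcal P(\mu)$, assumed nonempty, be the set of distributions with these marginals. We write $p_y(x)=p(x,y)$.

A classifier is a function $h:\mathcal X\to[0,1]$, giving the probability of predicting 1. It is deterministic if its values lie in $\{0,1\}$. Its error and the Bayes error are
$$L(h,p)=\sum_{x,y}p_y(x)\,|h(x)-y|,\qquad L^*(p)=\sum_x\min\{p_0(x),p_1(x)\}.$$
Their difference is a sum of nonnegative terms:
$$\mathrm{reg}(h,p)=\sum_{x,y}\big(p_y(x)-p_{1-y}(x)\big)_+\,|h(x)-y|.\tag{1}$$

### 2.1. The Minimax Regret Problem

Define the worst case regret $\mathrm{WCR}(h,\mu)=\max_{p\in\mathcal P(\mu)}\mathrm{reg}(h,p)$, and let
$$\mathrm{ERR}(\mu)=\min_h\max_{p\in\mathcal P(\mu)}L(h,p),\qquad \mathrm{REG}(\mu)=\min_h\mathrm{WCR}(h,\mu).$$
Let $\mathrm{REG}_{\det}(\mu)$ be the second minimum restricted to deterministic classifiers.

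The stochastic problems also cover the hinge loss. Clipping a real score $u(x)$ to $[-1,1]$ never increases its hinge loss, which then equals $2|h(x)-y|$ for $h=(1+u)/2$. Thus the DCC program of Eban et al. computes $2\,\mathrm{ERR}(\mu)$, and the minimax hinge regret is $2\,\mathrm{REG}(\mu)$.

Our main result follows. In each problem the input is $\mu$ and a rational threshold $v$.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that the following hold for binary labels and tree marginals.*

*(a) Deciding whether $\mathrm{REG}_{\det}(\mu)<v$ is NEXP-complete. So is distinguishing $\mathrm{REG}_{\det}(\mu)\le v$ from $\mathrm{REG}_{\det}(\mu)\ge v+c$.*

*(b) Deciding whether $\mathrm{REG}(\mu)<v$ is EXP-complete. Distinguishing $\mathrm{REG}(\mu)\le v$ from $\mathrm{REG}(\mu)\ge v+c$ is PSPACE-complete.*

*(c) The two exact problems remain complete when every feature takes at most 68 values.*

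The upper bounds are proved next. Sections 3 and 4 prove hardness in (a) and (b), and Section 5 proves (c).

### 2.2. Upper Bounds

By Eq. (1), regret is convex in $p$, so it is maximized at a vertex of $\mathcal P(\mu)$. A vertex has at most $m$ atoms, and their weights are the unique solution of a linear system. Hence there are $2^{\mathrm{poly}}$ vertices, each has a polynomial size description, and they can be enumerated in polynomial space.

**Lemma 2.2.** *Deciding $\mathrm{REG}_{\det}(\mu)<v$ is in NEXP. The value $\mathrm{REG}(\mu)$ is computable in exponential time, and within $\epsilon$ in space polynomial in the input length and $1/\epsilon$.*

*Proof.* For the first claim, guess the truth table of $h$ and check every vertex. For the second, solve the linear program with variables $h(x)$ and one constraint per vertex.

For the third, round the weights of each vertex down to multiples of a power of two of order $\epsilon/m$. This changes Eq. (1) by $O(\epsilon)$. Run multiplicative weights on the rounded vertices, with a dyadic step $\theta$ of order $\epsilon$. In round $i$, vertex $p$ has weight
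$$\omega_i(p)=\prod_{j<i}\big(1+\theta\,\mathrm{reg}(h_j,p)\big).$$
A best response to these weights sets $h_i(x)=1$ exactly when $\sum_p\omega_i(p)(p_1(x)-p_0(x))>0$. After $O(\epsilon^{-2}\log\#\text{vertices})$ rounds, the average of the $h_i$ is $O(\epsilon)$-optimal (Freund and Schapire, 1999).

To evaluate $h_i(x)$, enumerate the vertices and recursively evaluate the earlier classifiers on their atoms. The recursion has polynomial depth, and all numbers are dyadic with polynomially many bits. One more enumeration gives the worst case regret of the average. □

### 2.3. No Simple Form for the Optimal Classifier

Call a classifier *nearly optimal* if its worst case regret exceeds the optimum of its kind, deterministic or stochastic, by less than $c$.

**Corollary 2.3.** *No polynomial time algorithm, given $\mu$ and $x$, evaluates a nearly optimal deterministic classifier $h_\mu(x)$. Such an algorithm for stochastic classifiers would imply $\mathrm{PSPACE}=\mathrm{NP}$. If nearly optimal classifiers always have polynomial size circuits, then $\mathrm{NEXP}=\Sigma_2^p$ in the deterministic case and $\mathrm{PSPACE}=\Sigma_2^p$ in the stochastic case.*

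*Proof.* For a nearly optimal $h$, the gap problems of Theorem 2.1 are decided by whether $\mathrm{WCR}(h,\mu)<v+c$. If $h$ can be evaluated in polynomial time, this is a coNP statement, since it quantifies over vertices.

In the stochastic case we get $\mathrm{PSPACE}=\mathrm{coNP}=\mathrm{NP}$. In the deterministic case we get $\mathrm{NEXP}\subseteq\mathrm{coNP}$, and hence $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$. This contradicts the nondeterministic time hierarchy theorem. If small circuits merely exist, guess one before making the coNP check. □

## 3. A Hard Comparison Game

We first isolate a game with no reference to marginals. Let $\Sigma=\{0,1\}^N$. A *comparison game* $\Gamma$ consists of a nonempty set $W\subseteq\Sigma$ of witnesses, maps $F_k^0,F_k^1:\Sigma\to\Sigma$ for $k=1,\dots,K$, and an integer cap $1\le t\le K$. The set and the maps are given by circuits.

A *table* $\tau$ is a tuple of functions $\tau_k:\Sigma\to[0,1]$. Its advantage on a witness $w$ is
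$$\mathrm{adv}(\tau,w)=\sum_{k=1}^K\Big(\tau_k(F_k^1(w))-\tau_k(F_k^0(w))\Big).$$
One player chooses $B$ tables, and the other replies with a witness:
$$\mathrm{val}_B(\Gamma)=\max_{\tau^1,\dots,\tau^B}\ \min_{w\in W}\ \frac1{KB}\sum_{\beta=1}^B\min\{t,\mathrm{adv}(\tau^\beta,w)\}.\tag{2}$$
Let $\mathrm{val}^{\det}_B(\Gamma)$ be the same value with Boolean tables. We allow several tables because our marginals will contain many copies of each comparison, and a classifier may treat the copies differently. The bounds in the following three reductions hold simultaneously for all $B$.

**Lemma 3.1.** *For some constant $\gamma>0$, it is NEXP-hard to distinguish $\mathrm{val}_B^{\det}=1/3$ from $\mathrm{val}_B^{\det}\le1/3-\gamma$, with $K=3$ and $t=1$.*

*Proof.* We use the PCP theorem for NEXP (Babai et al., 1991; Arora et al., 1998) in the following form. A circuit maps an index $i$ to the $i$th clause of an exponentially large 3CNF formula. For some constant $\epsilon_0>0$, it is NEXP-hard to distinguish satisfiable formulas from those in which every assignment violates an $\epsilon_0$ fraction of the clauses.

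Add two symbols $\top,\bot$ to the names of the variables. Represent a literal $a$ by the pair $(F^1,F^0)=(a,\bot)$, a literal $\neg a$ by $(\top,a)$, and a blank by $(\bot,\bot)$. Each clause has 19 witnesses. One places its three literals in the three comparisons. For each of its three variables $a$ and each ordered pair $k\ne k'$, another places $a$ in comparison $k$, $\neg a$ in comparison $k'$, and a blank in the third.

If the formula is satisfiable, let every $\tau_k$ equal one satisfying assignment, with $\tau_k(\top)=1$ and $\tau_k(\bot)=0$. Every advantage is then at least 1.

Conversely, suppose a Boolean table has advantage at least 1 on all 19 witnesses of a clause. For each variable $a$ of the clause and all $k\neq k'$, we have $\tau_k(a)=1$ or $\tau_{k'}(a)=0$. So the three functions agree on these variables, and the first witness shows that $\tau_1$ satisfies the clause. In the unsatisfiable case, every Boolean table therefore has advantage at most 0 on an $\epsilon_0/19$ fraction of the witnesses. Averaging over witnesses in Eq. (2) gives $\gamma=\epsilon_0/57$. □

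In the next two lemmas $t=K$, so the cap is inactive and the $B$ tables can be averaged into one. Call a distribution on $W$ *balanced* if $F_k^0(w)$ and $F_k^1(w)$ have the same law for every $k$. By the minimax theorem, $\mathrm{val}_B$ is the least average total variation distance between these laws, over distributions on $W$. It is thus nonnegative, and is zero exactly when a balanced distribution exists.

**Lemma 3.2.** *It is PSPACE-hard to distinguish $\mathrm{val}_B=0$ from $\mathrm{val}_B\ge1/4$.*

*Proof.* We use the interactive proof for a quantified Boolean formula $\varphi$ (Shamir, 1992; Shen, 1992). It has $T$ rounds and a degree bound $D$, both polynomial in $|\varphi|$, and works over any prime field $\mathbb F_P$ with $P>D$. Each round is a prover message followed by a uniform challenge in $\mathbb F_P$. Acceptance can be checked in polynomial time, and the following hold.

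- If $\varphi$ is true, the honest prover is always accepted.
- If $\varphi$ is false, each history ending in a prover message has at most $D$ *lucky* challenges, and every accepted transcript contains a lucky challenge. These are the points where an incorrect message polynomial agrees with the correct one.

Add dummy rounds so that $T$ is prime, and index the rounds by $\mathbb Z_T$. Choose a prime $P$ between $4TD$ and $8TD$.

A witness is a list of $T$ accepted transcripts, indexed by $i\in\mathbb Z_T$. There is one comparison for each $k=(a,b,\rho)\in\mathbb Z_T^2\times\mathbb F_P$. The map $F_k^1$ cuts transcript $i$ just after the challenge of round $ai+b$, and outputs the $T$ prefixes. The map $F_k^0$ does the same, but adds $\rho$ to the last challenge of every prefix. To ensure $W\ne\emptyset$, add one dummy witness that each $F_k^y$ maps to a reserved symbol $*_y$.

If $\varphi$ is true, take $T$ independent honest transcripts. The last challenges of the prefixes are uniform and independent of everything else in the output. This distribution is balanced.

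If $\varphi$ is false, let $\tau_k$ indicate that some prefix ends in a lucky challenge, and set $\tau_k(*_y)=y$. Fix a list of accepted transcripts and a lucky round $j_i$ in each. For uniform $a,b$, the $T$ events $ai+b=j_i$ are pairwise independent and each has probability $1/T$. Their count has mean 1 and second moment at most 2, so it is positive with probability at least $1/2$. Thus $\tau_k(F_k^1(w))=1$ for at least half of the $k$. On the other hand, for uniform $\rho$, a union bound shows that $\tau_k(F_k^0(w))=1$ with probability at most $TD/P\le1/4$. □

**Lemma 3.3.** *It is EXP-hard to decide whether $\mathrm{val}_B=0$, with $K=2$.*

*Proof.* EXP equals alternating polynomial space (Chandra et al., 1981). Take such a machine, with initial configuration $u_0$. Include a step counter in its configurations and reject on overflow, so that all computations halt. Each non-halting configuration $u$ has successors $s_0(u)$ and $s_1(u)$. For accepting $u$, define both successors to be $u_0$.

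A witness is a pair $(u,b)$, where $u$ is not rejecting and $b$ is a bit. The first comparison is between $s_b(u)$ and $u$. The second is between $(u,b)$ and $(u,b')$, where $b'=1-b$ if $u$ is universal and $b'=b$ otherwise.

Suppose the machine accepts. Follow a winning strategy at existential configurations, and choose $b$ uniformly elsewhere. This is a Markov chain on the winning configurations, and any stationary law gives a balanced distribution.

Conversely, let $S$ be the support of $u$ under a balanced distribution. It contains no rejecting configuration. It contains a successor of each of its members, and both successors of each universal member. By backward induction on the counter, all members of $S$ are winning. Following successors in $S$ leads to an accepting configuration and then to $u_0$. So the machine accepts. □

## 4. Simulating the Game on a Tree

The main step is to show that tree marginals reproduce the value of any comparison game exactly, on a scale that does not shrink with its size.

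**Theorem 4.1.** *There is an absolute constant $\lambda_0>0$ with the following property. From a comparison game $\Gamma$ one can compute, in polynomial time, tree marginals $\mu$, an integer $B$, and rationals $V$ and $\lambda\ge\lambda_0$ such that*
$$\mathrm{REG}(\mu)=V-\lambda\,\mathrm{val}_B(\Gamma),\qquad \mathrm{REG}_{\det}(\mu)=V-\lambda\,\mathrm{val}^{\det}_B(\Gamma).$$

Together with Lemma 2.2 and Section 3, this proves Theorem 2.1(a,b), with $c=\lambda_0\min\{\gamma,1/4\}$.

The construction has three ingredients. A *switch* is a pair of points that rewards the adversary for committing to a bit. A *messenger* is a cube of points on which the classifier acts as a table. *Rules* force the switches to spell a witness, and force the messengers to follow the switches.

### 4.1. Encoding a Witness

For $k=1,\dots,K$ define additional maps $F_{K+k}^y(w)=w$. They will ensure that the adversary gains nothing by using different witnesses in the two classes. For a table with $2K$ components, let
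$$\mathrm{err}_y(\tau,w)=\sum_{k=1}^{2K}|\tau_k(F_k^y(w))-y|.$$
With the advantage still computed from the first $K$ components,
$$\mathrm{err}_0(\tau,w)+\mathrm{err}_1(\tau,w)=2K-\mathrm{adv}(\tau,w).\tag{3}$$
Also set $f_1=K$ and $f_0=K-t$.

Fix an explicit linear code $\mathrm{Enc}:\Sigma\to\{0,1\}^s$ of polynomial length and relative distance at least $1/4$. A Reed–Solomon code concatenated with a Hadamard code will do. Let $\mathrm{Dec}$ be nearest codeword decoding, which need not be efficient. Put
$$v^y(w)=\big(\mathrm{Enc}(F_1^y(w)),\dots,\mathrm{Enc}(F_{2K}^y(w))\big).$$
Since $w$ can be read from the last block, a polynomial size circuit $\Phi_y$ accepts exactly the strings $v^y(w)$ with $w\in W$.

We use assignment testers (Ben-Sasson et al., 2006; Dinur and Reingold, 2006) in the form proved by Dinur (2007), with her constant alphabet written in binary:

> There are constants $q\ge2$ and $\kappa\in(0,1]$, and a polynomial time map from circuits $\Phi$ to lists of tests. Each test is a predicate of $q$ Boolean variables, which are inputs of $\Phi$ or auxiliary variables. Every accepted input extends to an assignment passing all tests. An assignment whose input part has relative distance $\delta$ from the accepted inputs fails at least a $\kappa\delta$ fraction of the tests.

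Apply this to $\Phi_0$ and $\Phi_1$, and repeat the two lists until both have the same length $J$. Set
$$C=\lceil32q/\kappa\rceil,\qquad B=sJ,\qquad R=2KBC.$$

### 4.2. The Marginals

We work with unnormalized masses and divide by their total $Z$ at the end.

**Units:** There are $2KB$ messengers $\ell=(\beta,k)$, where $\beta\le B$ is a *batch* and $k\le2K$. Every switch is *owned* by one class. Class $y$ owns $2f_y$ *fallback* switches in each batch.

Its other switches are paired into *registers*. A register whose switches hold bits $b,b'$ has value $b\oplus b'$, and it is labeled by a variable of the tester for $\Phi_y$. There are $R$ *input registers*, divided equally among the $2Ks$ input bits. There are also $R$ *test copies*, divided equally among the $J$ tests. Each copy has $q$ registers of its own, labeled by the variables of its test. Each class thus owns $G=2(q+1)R$ register switches.

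**Features:** The value of the root is either a messenger $\ell$ or a pair $(g,b)$ of a switch and a bit. The root has children $X_0,\dots,X_s$.

- If the root is $(g,b)$, then every $X_j$ equals $(g,b)$. This has mass 1 in the class that owns $g$, and mass $1/2$ in the other class.
- If the root is $\ell$, then $X_j$ is $(\ell,0)$ or $(\ell,1)$. Each of the two has mass 1 in each class.

A switch has total mass 3 and a messenger has total mass 4, so
$$Z\le6G+20KB=\big(24(q+1)C+20\big)KB.\tag{4}$$

**Rules:** A rule for class $y$ consists of a position $j$, a set $A$ of values of $X_j$, and a capacity. Let $\mathrm{mass}_y(A)$ be the class $y$ mass of the event $X_j\in A$.

For each rule we attach to $X_j$ a binary feature equal to the indicator of $A$. To this indicator we attach a binary *flag*. The flag can be raised only in class $y$, and only when the indicator is 1. Its raised mass is $\mathrm{mass}_y(A)$ minus the capacity. This specifies the tables on both new edges.

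Class $y$ has the following rules. The first two kinds have capacity 1.

- **(R1)** $A=\{u\}\times\{0,1\}$, for each $u$ that is a messenger or a switch owned by $y$.
- **(R2)** $A=\{g,\ell\}\times\{0,1\}$, for each fallback switch $g$ of $y$ and each messenger $\ell$ in its batch.

The other kinds forbid a pattern, and have capacity $\mathrm{mass}_y(A)-1$.

- **(R3)** Take two registers of $y$ with the same label. For each setting of their four switches that gives different values, $A$ is the set of those four pairs $(g,b)$.
- **(R4)** Take a test copy of $y$. For each setting of its $2q$ switches that fails the test, $A$ is the set of those $2q$ pairs.
- **(R5)** Take a messenger $\ell=(\beta,k)$, a position $j\ge1$, and an input register $\{g,g'\}$ of $y$ labeled by bit $j$ of block $k$. For all bits with $a\ne b\oplus b'$, take $A=\{(\ell,a),(g,b),(g',b')\}$.

Rules (R5) are placed at position $j$, and all others at position 0. The resulting tree has polynomial size.

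Call a point *clean* if none of its flags is raised. The tables imply three facts about every $p\in\mathcal P(\mu)$.

1. A point with a raised flag has mass only in the class of that flag. The only clean points that can have mass are one point $x(g,b)$ for each pair $(g,b)$, and the points $x(\ell,z)$ with $X_j=(\ell,z_j)$, for $z\in\{0,1\}^{s+1}$.
2. For each rule of class $y$, the clean class $y$ mass with $X_j\in A$ is at most the capacity.
3. The class that does not own $g$ has mass exactly $1/2$ on $x(g,b)$, since none of its rules involves $g$.

### 4.3. A Strategy for the Adversary

**Lemma 4.2.** *The set $\mathcal P(\mu)$ is nonempty, and every classifier satisfies*
$$Z\cdot\mathrm{WCR}(h,\mu)\ge G+2KB-KB\,\mathrm{val}_B(\Gamma).$$
*For deterministic $h$, the same holds with $\mathrm{val}_B^{\det}$.*

*Proof.* Define $\tau_k^\beta(a)=h\big(x((\beta,k),(0,\mathrm{Enc}(a)))\big)$ for $a\in\Sigma$. These tables are Boolean if $h$ is deterministic. Choose a witness $w$ attaining the minimum in Eq. (2) for them. We construct a random member of $\mathcal P(\mu)$.

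For class $y$, extend $v^y(w)$ to an assignment passing all tests. Give each register a uniformly random pair of bits with the assigned value, and give each fallback switch a uniform bit. The bit $\sigma_g$ of every switch is then uniform. Give messenger $(\beta,k)$ the string $z=(z_0,\mathrm{Enc}(F_k^y(w)))$, with $z_0$ chosen below. Put mass 1 on $z$ and mass 1 on its bitwise complement. Together with the prescribed switch masses, this matches all tables that do not involve flags.

Next declare some class $y$ points *active*. The point $(g,\sigma_g)$ is active for every register switch of $y$. If $\mathrm{err}_y(\tau^\beta,w)\ge f_y$, the chosen string of every messenger in batch $\beta$ is active. Otherwise, $(g,\sigma_g)$ is active for every fallback switch of $y$ in that batch.

The active points respect every capacity. So we can raise each flag on exactly the prescribed mass, using only inactive mass in its set $A$. This gives a distribution in $\mathcal P(\mu)$. Every inactive point of a messenger or of a switch owned by $y$ lies in a rule (R1) or (R2) that the active points fill to capacity. It is therefore flagged. On these units, the clean class $y$ points are exactly the active ones.

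Consider a switch with an active point. By Fact 3, its two clean points contribute
$$\tfrac12\,|h(x(g,\sigma_g))-y|+\tfrac12\,\big(1-|h(x(g,1-\sigma_g))-y|\big)$$
to Eq. (1). The expectation is $1/2$, because $\sigma_g$ is uniform.

For messengers we take $z_0=0$, with one exception. If a messenger is active in both classes and $F_k^0(w)=F_k^1(w)$, we give the classes opposite values of $z_0$, in uniformly random order. Outside the exception, an active point contributes $|\tau_k^\beta(F_k^y(w))-y|$. In the exception, the two points together contribute 1 in expectation, which is again the sum of these two quantities.

All other terms of Eq. (1) are nonnegative. The expected unnormalized regret is therefore at least
$$G+\sum_{\beta,y}\max\{f_y,\mathrm{err}_y(\tau^\beta,w)\}\ \ge\ G+\sum_\beta\big(2K-\min\{t,\mathrm{adv}(\tau^\beta,w)\}\big).$$
Here we used Eq. (3) and $f_0+f_1=2K-t$. The choice of $w$ completes the proof. □

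### 4.4. A Strategy for the Learner

The adversary might instead use fractional or inconsistent bits. We show that this loses at least as much on the switches as it can gain on the messengers.

Fix $p\in\mathcal P(\mu)$ and a class $y$. For a switch $g$ owned by $y$, let
$$\mathrm{gain}(g)=\sum_b\big(p_y(x(g,b))-p_{1-y}(x(g,b))\big)_+.$$
Let $\mathrm{bad}_y(w)$ be the total class $y$ mass of the clean points $x((\beta,k),z)$ with $\mathrm{Dec}(z_1,\dots,z_s)\ne F_k^y(w)$.

**Lemma 4.3.** *There is a witness $w\in W$ such that*
$$\mathrm{bad}_y(w)+\sum_g\mathrm{gain}(g)\le G/2,$$
*where the sum is over the non-fallback switches of $y$.*

*Proof.* Let $\sigma_g$ maximize $p_y(x(g,b))$ over $b$, and write the maximum as $1-\delta_g$. By (R1), the other point has class $y$ mass at most $1/2$. Hence
$$\mathrm{gain}(g)=(1/2-\delta_g)_+\le(1-\delta_g)/2.$$
With $\Delta=\sum_g\delta_g$, it suffices to find $w$ with $\mathrm{bad}_y(w)\le\Delta/2$.

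For a register $r=\{g,g'\}$, put $\delta_r=\delta_g+\delta_{g'}$. Call $r$ *reliable* if $\delta_r<1/q$. At most $q\Delta$ registers are unreliable.

If $\sigma$ matches a pattern forbidden by (R3) or (R4), Fact 2 forces the $\delta_g$ in that pattern to sum to at least 1. So reliable registers with the same label have the same value under $\sigma$. Likewise, a test copy whose registers are all reliable is passed.

Let $\alpha$ give each variable the value of its reliable registers, or 0 if it has none. Every copy of a test failed by $\alpha$ contains an unreliable register. Thus $\alpha$ fails at most a $q\Delta/R$ fraction of the tests. By the tester guarantee, there is $w\in W$ such that $\alpha$ differs from $v^y(w)$ on at most a $q\Delta/(\kappa R)$ fraction of the input bits.

For $\ell=(\beta,k)$ and $j\ge1$, let $e_{\ell j}$ be the clean class $y$ mass on $\ell$ with $z_j\ne v^y(w)_{kj}$. For every input register $r$ labeled by this bit,
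$$e_{\ell j}\le\mathcal I[\alpha_{kj}\ne v^y(w)_{kj}]+q\delta_r.$$
Indeed, if $r$ is reliable and $\alpha_{kj}$ is correct, then (R5) gives $e_{\ell j}\le\delta_r$. Otherwise the right side is at least 1, while $e_{\ell j}\le1$ by (R1).

Averaging over $r$, $\ell$ and $j$ shows that the mean of $e_{\ell j}$ is at most
$$\frac{q\Delta}{\kappa R}+\frac{q\Delta}R\le\frac{2q\Delta}{\kappa R}.$$
A wrongly decoded string has at least $s/8$ wrong bits. Since there are $2KB$ messengers,
$$\mathrm{bad}_y(w)\le8\cdot2KB\cdot\frac{2q\Delta}{\kappa R}=\frac{16q\Delta}{\kappa C}\le\frac\Delta2.\qquad\square$$

*Proof of Theorem 4.1.* Take optimal tables $\tau^1,\dots,\tau^B$ in Eq. (2). Extend them by
$$\tau^\beta_{K+k}(w)=1-\tau^\beta_k(F_k^1(w)).$$
Then, for every witness $w$,
$$\mathrm{err}_1(\tau^\beta,w)=K,\qquad\mathrm{err}_0(\tau^\beta,w)=K-\mathrm{adv}(\tau^\beta,w).\tag{5}$$

Define a classifier as follows. On a flagged point, predict the class of its first raised flag. On $x(g,b)$, predict the class that does not own $g$. On $x((\beta,k),z)$, output $\tau_k^\beta(\mathrm{Dec}(z_1,\dots,z_s))$. Elsewhere predict 0. This classifier $h$ is deterministic if the tables are Boolean.

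Fix $p\in\mathcal P(\mu)$. Flagged points contribute nothing to Eq. (1), and a switch contributes $\mathrm{gain}(g)$. For each class $y$, let $w^y$ be the witness from Lemma 4.3.

Consider class $y$ and batch $\beta$. Let $\theta\le1$ be the largest clean class $y$ mass of a messenger in this batch. By (R2), each fallback switch of $y$ in the batch has clean class $y$ mass at most $1-\theta$, and so has gain at most $(1-\theta)/2$. The correctly decoded messenger points contribute at most $\theta\,\mathrm{err}_y(\tau^\beta,w^y)$. These contributions sum to at most
$$(1-\theta)f_y+\theta\,\mathrm{err}_y(\tau^\beta,w^y)\le\max\{f_y,\mathrm{err}_y(\tau^\beta,w^y)\}.$$

By Lemma 4.3, the register switches and the wrongly decoded points add at most $G/2$ per class. Using Eq. (5),
$$Z\cdot\mathrm{reg}(h,p)\le G+\sum_\beta\big(2K-\min\{t,\mathrm{adv}(\tau^\beta,w^0)\}\big)\le G+2KB-KB\,\mathrm{val}_B(\Gamma).$$
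The same argument applies to optimal Boolean tables and $\mathrm{val}_B^{\det}$.

These bounds match Lemma 4.2. The theorem follows with $V=(G+2KB)/Z$ and $\lambda=KB/Z$, which is at least an absolute constant by Eq. (4). □

## 5. Bounding the Domain Size

Some features above take polynomially many values. For exact computation this can be avoided, by replacing all the tests with a single numerical equation. The next result, with Lemmas 3.1 and 3.3, proves Theorem 2.1(c).

**Theorem 5.1.** *For $K\le3$, Theorem 4.1 holds with $B=1$ and with at most 68 values per feature, if $\lambda\ge\lambda_0$ is weakened to $\lambda>0$.*

*Proof.* Use one batch and let Enc be the identity. Class $y$ owns its fallback switches, one register for each of the $2KN$ bits of $v^y$, and some auxiliary switches.

*The equation.* We choose positive integer weights $M_g$ for the non-fallback switches of $y$, with the following property. A setting of the register switches spells $v^y(w)$ for some $w\in W$ exactly when it extends to a setting $\sigma$ with
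$$\sum_{g:\sigma_g=0}M_g=\sum_{g:\sigma_g=1}M_g.\tag{6}$$

This is the usual reduction to Partition. Write $\Phi_y$, preceded by the register XORs, as linear equations with nonnegative coefficients in Boolean variables. Read the equations as digits in a large base. This gives a subset sum instance with total $S$ and target $T$. Then add two items of weights $2S-T$ and $S+T$. Solutions of Eq. (6) correspond to solutions of the subset sum instance and their complements. Complementing all switches preserves the register values, so the property holds.

Finally, multiply all weights by $4K$, and let $G_y$ be their sum. Multiply all masses of switch $g$, and its (R1) capacity, by $M_g$.

*The tree.* Give each switch a *home* position. The fallback switches have home 0. The registers for bit $j$ of any block have home $j$. Each auxiliary switch gets a new position of its own beyond $N$. The learner ignores messenger bits at the new positions. The adversary sets them to 0, both on active points and when reading tables from $h$.

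Replace the root by a path with one feature per position. On messenger $\ell$, every path feature equals $\ell$. On a switch point $(g,b)$ with owner $y$, the path feature equals $(g,b)$ at the home of $g$. It equals $(y,b,\text{before})$ at earlier positions and $(y,b,\text{after})$ at later ones. The edge tables permit only these sequences, so they determine the same points and masses as before.

Attach $X_j$ to the $j$th path feature. It copies its parent, except that on a messenger it takes the values $(\ell,0)$ and $(\ell,1)$ as before. Each feature has at most $16K+8+4K\le68$ values.

Keep (R1), (R2) and (R5), placing the (R1) rule of each switch at its home. Replace (R3) and (R4) by two rules at position 0. They have the sets $\{(y,0,\text{before})\}$ and $\{(y,1,\text{before})\}$, each with capacity $G_y/2$.

*The adversary.* Take a solution of Eq. (6) that spells $v^y(w)$, and complement it with probability $1/2$. Every $\sigma_g$ is uniform and all capacities are respected. The proof of Lemma 4.2 applies, splitting inactive points when a flag needs only part of their mass. Switch $g$ now contributes $M_g/2$, so $G$ is replaced by $(G_0+G_1)/2$.

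*The learner.* It remains to prove Lemma 4.3 with right side $G_y/2$. Write $\max_b p_y(x(g,b))=M_g-\delta_g$, attained at $\sigma_g$, and let $\Delta=\sum_g\delta_g$. Since $\mathrm{gain}(g)=(M_g/2-\delta_g)_+$ and $M_g\ge4K$,
$$\sum_g\mathrm{gain}(g)\le G_y/2-\min\{\Delta,2K\}.$$
If $\Delta\ge2K$, any witness works, because (R1) gives $\mathrm{bad}_y(w)\le2K$.

If $\Delta<2K$, then $\sigma$ satisfies Eq. (6). Otherwise one side would exceed $G_y/2$ by at least $4K$, and its rule would force $\Delta\ge4K$. So $\sigma$ spells some $v^y(w)$. By (R5), the clean mass on which a given messenger bit is wrong is at most $\delta_g+\delta_{g'}$, where $\{g,g'\}$ is its register. Each register serves one bit, so $\mathrm{bad}_y(w)\le\Delta$. The rest of the proof of Theorem 4.1 is unchanged. □

## 6. Other Settings

**Weaker Benchmarks:** One might hope to escape hardness by measuring regret against the best linear classifier, in the spirit of Eldar et al. (2004). This does not help. For each distribution built in Lemma 4.2, some classifier linear in the one-hot encoding of $x$ is Bayes optimal.

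To see this, give each raised flag a large weight toward its class. Each clean switch point is identified by a single feature value. Each messenger has at most two clean points, and these differ in some $X_j$. Weights on these values classify all clean points optimally.

So the adversary's bound is unchanged, while a weaker benchmark can only lower the learner's regret. All our hardness results therefore hold for every benchmark class that contains the linear classifiers.

**Marginals Bounded Away from Zero:** The hard instances have many zero entries. In the opposite regime, the two criteria nearly coincide. Let $X_i$ take $d_i$ values, with $2\le d_i\le d$, and let $n\ge2$.

**Theorem 6.1.** *If $\eta>0$ and every entry satisfies $\mu_{ij}(x_i,x_j,y)\ge\eta/(d_id_j)$, then*
$$0\le\mathrm{ERR}(\mu)-\mathrm{REG}(\mu)\le\frac{d\ln(3mn)}{2\eta(n-1)}+\frac1n.$$
*The clipped DCC classifier is regret optimal up to the same additive term.*

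*Proof.* Regret is at most error, so only the upper bound needs proof. Let $\epsilon=d\ln(3mn)/(\eta(n-1))$. Since $\mathrm{ERR}\le1/2$, we may assume $\epsilon\le1$.

By the minimax theorem, some $p^*\in\mathcal P(\mu)$ has $L^*(p^*)=\mathrm{ERR}$. Let $\rho$ be the edge tables of the measure
$$(1-\epsilon)\min\{p_0^*,p_1^*\}+\epsilon\eta\,\mathrm{Unif}(\mathcal X).$$
They are entrywise at most the tables of either class. Their total mass lies between $(1-\epsilon)\mathrm{ERR}$ and $1/2$.

Let $\xi$ be the tree Markov measure with tables $\rho$. Each conditional probability of a child $j$ given its parent $i$ is at most
$$1-\frac{2(d_j-1)\epsilon\eta}{d_id_j}\le1-\frac{\epsilon\eta}d.$$
Hence $\max_x\xi(x)\le e^{-\epsilon\eta(n-1)/d}=1/(3mn)$.

Subtracting $\rho$ from the class $y$ tables leaves consistent nonnegative tables on a tree. They are realized by a measure $r_y$ with at most $m$ atoms. Also, $\xi$ is a mixture of measures that have tables $\rho$ and at most $m$ atoms. Draw $Q_0,Q_1$ independently from this mixture, and set $p_y=Q_y+r_y$. Then $p\in\mathcal P(\mu)$, and every classifier satisfies
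$$\mathbb E\,L(h,p)\ge\sum_x\xi(x)+\sum_x\min\{r_0(x),r_1(x)\}.$$
On the other hand, pointwise,
$$\min\{p_0,p_1\}\le\min\{r_0,r_1\}+Q_0\,\mathcal I[Q_1+r_1>0]+Q_1\,\mathcal I[r_0>0].$$
By independence, the last two terms have expected total mass at most $3m\max_x\xi(x)\le1/n$. Subtracting gives $\mathrm{REG}\ge\mathrm{ERR}-\epsilon/2-1/n$. □

## 7. Related Work

The setting and the question come from Eban et al. (2014). Worst case error for stochastic classifiers was studied further by Razaviyayn et al. (2015), Farnia and Tse (2016) and Mazuelas et al. (2020). In these works the classifiers have few parameters. Corollary 2.3 is an obstacle to any such description for regret.

Learning from first order marginals also appears in economics, as aggregation of signals with unknown correlation (de Oliveira et al., 2021). Arieli et al. (2023) show that, for sufficiently many symmetric binary signals, the same rule is optimal for worst case loss and for regret. Theorem 6.1 is an approximate version of this phenomenon, for arbitrary trees and without symmetry.

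Regret is known to be harder than worst case loss in other problems. It is NP-hard for linear programs with interval costs (Averbakh and Lebedev, 2005) and $\Sigma_2^p$-complete for knapsack (Deineko and Woeginger, 2010). Closest to our setting, Fiechtner and Blanchet (2025) prove that evaluating regret over a Wasserstein ball is NP-hard in a case where worst case loss is tractable. In those problems a decision is a short vector. Here it is an entire prediction rule, which is why the complexity can rise so much further.

Solving a zero-sum game described by a circuit is EXP-complete (Feigenbaum et al., 1995). Condon et al. (1995) used probabilistically checkable proofs to show PSPACE-hardness of approximation. The idea of testing an interactive proof at a random round, used in Lemma 3.2, goes back to Feige and Kilian (1997) and Kitaev and Watrous (2000). Section 3 adapts these established methods. Our contribution is the simulation in Sections 4 and 5, which replaces the circuits by explicit tables on a tree and preserves the value exactly.

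## 8. Discussion

Regret was proposed as a way to make minimax classification less conservative. Our results show two limits of this proposal. With many features and marginals bounded away from zero, optimizing regret improves little on the DCC classifier. In general, no efficient algorithm can optimize it, even on trees.

The constant $c$ is inherited from probabilistically checkable proofs, and we have not tried to make it large. Our approximation lower bounds use large domains, while our bounded domain instances have exponentially small gaps. This leaves room for an additive approximation scheme on trees with bounded domains. The complexity for binary features on a tree, and for first order marginals alone, also remains open.
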